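\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Derivation of the Average Age and the Age-Optimal Real Codeword Lengths Under Selective Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bufferless transmitter receives i.i.d.\ symbols from a finite alphabet at Poisson times and reports some of them over a noiseless binary channel. For three rules that select the symbols to report, Bastopcu, Buyukates and Ulukus found the average age of information, and expressed the age-optimal real codeword lengths through the Lambert $W$ function. We prove these results with one short argument, for any fixed selection parameters. The average age always equals $T/r+\E[L^2]/(2T)$, where $L$ is the length of a transmitted codeword, $T$ is the mean time between deliveries, and $r$ is the probability that a delivery resets the age. Expanding the squares in this expression gives an identity from which equality in the Kraft inequality, the optimal lengths and their uniqueness all follow. The argument also gives the optimal length of an empty symbol that does not reset the age, which was previously found by a numerical sweep. If that length is fixed in advance instead, the Kraft inequality can be strict at the optimum, and we determine when this happens.
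\end{abstract}

\section{Introduction}
The age of information at a receiver is the time that has elapsed since its freshest update was generated \cite{Kaul}. It is a standard measure of timeliness in queueing, scheduling and sampling problems; see the survey \cite{Survey}. In source coding problems \cite{Zhong16,Zhong18,Mayekar}, an update occupies the channel for as long as its codeword lasts, so the age depends on the code.

In this work, we revisit the selective encoding model of Bastopcu, Buyukates and Ulukus \cite{BBU}. The $k$ most likely values of a source are always reported when the channel is free. The other values are dropped, reported at random, or replaced by an empty symbol. The main result of \cite{BBU} has two parts: the average age of a given code \cite[Thm.~1]{BBU}, and the real codeword lengths that minimize it \cite[Lemma~1 and (23)]{BBU}. Both parts are first obtained for the dropping policy and then derived again for the other policies \cite[Thms.~2--4, (26), (42), (45)]{BBU}.

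The closest earlier proofs are those in \cite{BBU} and its conference version \cite{CISS}. They compute the age from the moments of a geometric sum. They then replace the age minimization by Dinkelbach's family of auxiliary problems \cite{Dinkelbach} and write the KKT conditions of that family. A separate lemma excludes a slack Kraft inequality by solving the resulting equations and reaching a contradiction. Reference \cite{Partial} takes the same route for partial updates, and \cite{Agheli} uses a similar KKT case analysis for other objectives. For a zero-wait model, Mayekar, Parag and Tyagi \cite{Mayekar} show that the optimal real lengths are the Shannon lengths of a tilted pmf, using a variational formula and a minimax argument. Our optimality condition has the same structure as theirs.

Our proof rests on two observations. First, if time is cut at every delivery, including those that do not reset the age, then all the policies have the same two-term age formula (Theorem~\ref{thm:age}). Second, this formula shows that the age has a positive derivative in the length of the longest codeword. The optimum therefore meets the Kraft inequality with equality, and the identity that gives the derivative also proves global optimality and uniqueness (Theorem~\ref{thm:opt}). We need no auxiliary optimization problem, no solution of the slack case, and no duality or minimax theorem.

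The tools are classical. The area computation goes back to \cite{Kaul}. When every delivery resets the age, Theorem~\ref{thm:age} is a rearrangement of the M/G/1/1 formula of Najm, Yates and Soljanin \cite{Najm}, whose proof is already short, so in that case our saving lies in the optimization. Related multi-source formulas are derived in \cite{Moltafet} with moment generating functions. Clearing a denominator, as we do, is also the first step of \cite{Dinkelbach}. The tangent bound in (\ref{eq:tangent}) is the usual proof of the entropy bound on codeword lengths, see e.g.\ \cite{Cover}, and the Lambert $W$ substitution is taken from \cite{BBU}.

As in the analytical results of \cite{BBU}, the lengths are real and the selection parameters are fixed. Sections~\ref{sec:age} and \ref{sec:opt} contain the whole proof of the main result. Sections~\ref{sec:empty} and \ref{sec:num} recover the forms used in \cite{BBU} for an empty symbol that does not reset the age, and correct two statements made there about that case.

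\section{System Model and Problem Formulation}\label{sec:model}
Updates arrive as a Poisson process of rate $\lambda>0$. Their values are i.i.d., independent of the arrival times, with pmf $P_X(x_1)\geq\cdots\geq P_X(x_n)>0$. A codeword of length $\ell$ takes $\ell$ units of time to send, and arrivals during a transmission are lost. We fix $k\in\{1,\ldots,n\}$ and put $q_k=\sum_{i\leq k}P_X(x_i)$.

Under each policy below, the updates that are eligible for transmission form a thinned Poisson process. By memorylessness, the idle periods of the channel are i.i.d.\ exponential, and the transmitted symbols are i.i.d.\ and independent of the idle periods. We need only three quantities from a policy: the mean idle period $a$, the pmf $(p_i)$ of a transmitted symbol, and the probability $r$ that this symbol is one that resets the age.

\subsection{Policy 1: Highest $k$ Selective Encoding}
The values $x_{k+1},\ldots,x_n$ are dropped. Here $a=1/(\lambda q_k)$, $p_i=P_X(x_i)/q_k$ for $i\leq k$, and $r=1$.

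\subsection{Policy 2: Randomized Selective Encoding}
Each update with a value among $x_{k+1},\ldots,x_n$ is kept independently with a fixed probability $\alpha\in(0,1]$; the case $\alpha=0$ is Policy~1. With $q_{k,\alpha}=q_k+\alpha(1-q_k)$, we have $a=1/(\lambda q_{k,\alpha})$ and $r=1$. The pmf is $p_i=P_X(x_i)/q_{k,\alpha}$ for $i\leq k$ and $p_i=\alpha P_X(x_i)/q_{k,\alpha}$ for $i>k$.

\subsection{Policy 3: Highest $k$ Selective Encoding with an Empty Symbol}
Here $k<n$, and $x_{k+1},\ldots,x_n$ are all sent as one empty symbol $x_e$. Thus $a=1/\lambda$, $p_i=P_X(x_i)$ for $i\leq k$, and $p_e=1-q_k$. We have $r=1$ if $x_e$ resets the age, and $r=q_k$ if it does not.

\subsection{Problem Formulation}
The age $\Delta(t)$ starts at a finite value and grows at unit rate. When a resetting symbol is delivered, the age falls to the length of its codeword. Let $\ell_i$ be the length assigned to symbol $i$. The problem is to minimize
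\begin{align}\label{eq:problem}
\Delta=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\Delta(t)\,dt
\qquad\text{subject to}\qquad \sum_i 2^{-\ell_i}\leq1
\end{align}
over real vectors $\ell=(\ell_i)$. The Kraft inequality in (\ref{eq:problem}) implies $\ell_i\geq0$, so it is the only constraint. We write $L$ for the random length that equals $\ell_i$ when symbol $i$ is transmitted, and
\begin{align}
T=a+\E[L]
\end{align}
for the mean time between deliveries.

\section{Average Age Analysis}\label{sec:age}
Theorem~\ref{thm:age} gives the average age for all the policies at once. We use Birkhoff's ergodic theorem in the following form \cite[Ch.~6]{Durrett}: if $(\xi_j)_{j\in\mathbb{Z}}$ is i.i.d.\ and $Q_j=f(\xi_j,\xi_{j-1},\ldots)$ is integrable, then $\frac1m\sum_{j=1}^mQ_j\to\E[Q_1]$ almost surely.

\begin{theorem}\label{thm:age}
Under each policy of Section~\ref{sec:model} and for any lengths $\ell_i\geq0$, almost surely
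\begin{align}\label{eq:age}
\Delta=\frac{T}{r}+\frac{\E[L^2]}{2T}.
\end{align}
\end{theorem}

\begin{Proof}
Cycle $j$ consists of an idle period $Z_j$ followed by a transmission of length $L_j$. Extend the i.i.d.\ cycles to all $j\in\mathbb{Z}$; this changes the age only until the first reset. Let $A_j$ be the age at the start of cycle $j$, which is independent of that cycle. The area under $\Delta(t)$ over the cycle is $Q_j=A_j(Z_j+L_j)+\frac12(Z_j+L_j)^2$. Since $\E[Z_j^2]=2a^2$,
\begin{align}\label{eq:area}
\E[Q_j]=T\,\E[A_j]+aT+\tfrac12\E[L^2]=T\,\E[A_j+Z_j]+\tfrac12\E[L^2].
\end{align}
Counting back to the start of the last resetting transmission gives
\begin{align}
A_j+Z_j=\sum_{h\geq0}(Z_{j-h}+L_{j-h-1})\,\mathbf{1}\{\text{no reset in the $h$ cycles before cycle $j$}\}.
\end{align}
In each term the two factors are independent, with means $T$ and $(1-r)^h$; for $r=1$ only $h=0$ remains. Hence $\E[A_j+Z_j]=T/r$. By the ergodic theorem, the first $m$ cycles have total area $m\E[Q_1]+o(m)$ and total length $mT+o(m)$. As the accumulated area increases with time, $\Delta=\E[Q_1]/T$, which is (\ref{eq:age}).
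\end{Proof}

For $r=1$, formula (\ref{eq:age}) reads
\begin{align}
\Delta=\frac{\E[L^2]+2a\E[L]+2a^2}{2(\E[L]+a)}+\E[L],
\end{align}
and the three values of $a$ in Section~\ref{sec:model} give Theorems~1, 2 and 4 of \cite{BBU}. Theorem~3 of \cite{BBU} is the case $r=q_k$, as we check in Section~\ref{sec:empty}. We turn next to the minimization of (\ref{eq:age}).

\section{Optimal Codeword Design Under Selective Encoding}\label{sec:opt}
Theorem~\ref{thm:opt} characterizes the optimal lengths. Under Policy~3, the length of the empty symbol is one of the variables.

\begin{theorem}\label{thm:opt}
Under each policy of Section~\ref{sec:model}, problem (\ref{eq:problem}) has exactly one real solution. It is the only vector $\ell$ for which $\sum_i2^{-\ell_i}=1$ and, for some $\mu>0$,
\begin{align}\label{eq:opt}
p_i(\ell_i+\gamma)=\mu\,2^{-\ell_i}\quad\text{for all } i,
\end{align}
where $\gamma=2T/r-\Delta$ is evaluated at $\ell$.
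\end{theorem}

\begin{Proof}
Change a feasible $\ell$ to $\ell+d$, so that $L$, $T$, $\Delta$ become $L+D$, $T'=T+\E[D]$, $\Delta'$. Expanding the squares in $T'\Delta'=T'^2/r+\frac12\E[(L+D)^2]$ and subtracting $T'\Delta$ gives
\begin{align}\label{eq:identity}
T'(\Delta'-\Delta)=\sum_ip_i(\ell_i+\gamma)\,d_i+\frac{(\E[D])^2}{r}+\frac{\E[D^2]}{2}.
\end{align}
In particular, $\partial\Delta/\partial\ell_i=p_i(\ell_i+\gamma)/T$. This is positive for a longest codeword, because $\E[L^2]\leq\ell_{\max}T$ gives $\gamma=T/r-\E[L^2]/(2T)>-\ell_{\max}/2$.

A minimizer exists, since $\Delta$ is continuous on the closed feasible set and $\Delta\geq p_i\ell_i$ for every $i$. The gradient is never zero. Thus a minimizer lies on the boundary $\sum_i2^{-\ell_i}=1$, and the gradient there is a positive multiple of the inward normal $(2^{-\ell_i})_i$. This is (\ref{eq:opt}).

Conversely, let $\ell$ satisfy the stated conditions and let $\ell+d$ be feasible. From $2^{-x}\geq1-x\ln2$,
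\begin{align}\label{eq:tangent}
1\geq\sum_i2^{-\ell_i-d_i}\geq1-(\ln2)\sum_i2^{-\ell_i}d_i.
\end{align}
By (\ref{eq:opt}), the sum in (\ref{eq:identity}) is then non-negative. Hence $\Delta'>\Delta$ unless $d=0$.
\end{Proof}

Corollary~\ref{cor:lambert} restates Theorem~\ref{thm:opt} in the parameters $(\theta,\beta)$ of \cite{BBU}. For $z>0$, the Lambert function $W_0(z)$ is the positive solution $y$ of $ye^y=z$ \cite{Lambert}.

\begin{corollary}\label{cor:lambert}
In the setting of Theorem~\ref{thm:opt}, define for $\theta\in\mathbb{R}$ and $\beta>0$
\begin{align}
\ell_i&=-\log_2\left(\frac{p_i}{\beta(\ln2)^2}\,W_0\!\left(\frac{\beta(\ln2)^2}{p_i}\,2^{\gamma}\right)\right),\label{eq:lambert}\\
\gamma&=\frac{2\beta\ln2+2a-r\theta}{2+r}.\label{eq:gamma}
\end{align}
For exactly one pair $(\theta,\beta)$, these lengths have Kraft sum $1$ and average age $\theta$. For that pair they are the optimal lengths.
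\end{corollary}

\begin{Proof}
Put $\mu=\beta\ln2$ and $y_i=\mu(\ln2)2^{-\ell_i}/p_i>0$. For any real $\gamma$, equation (\ref{eq:opt}) says that $e^{y_i}=2^{\ell_i+\gamma}$. Equivalently, $y_ie^{y_i}=\mu(\ln2)2^\gamma/p_i$, which is (\ref{eq:lambert}). When the Kraft sum is $1$, summing (\ref{eq:opt}) gives $\mu=T-a+\gamma$, so (\ref{eq:gamma}) is equivalent to $\gamma=2T/r-\theta$. With $\theta=\Delta$, these are exactly the conditions of Theorem~\ref{thm:opt}, which determine $\ell$ and hence $\theta$ and $\beta$.
\end{Proof}

For $r=1$, Theorem~\ref{thm:opt} and Corollary~\ref{cor:lambert} give Lemma~1 and the optimal lengths (23), (26) and (45) of \cite{BBU}. This completes the proof of the main result.

We note that \cite{BBU} selects the pair by requiring a Kraft sum of $1$ and that $\theta$ be the \emph{minimum} age. This selects the same pair. Indeed, subtracting $T'\theta$ instead of $T'\Delta$ above shows that $T'(\Delta'-\theta)$ equals $T(\Delta-\theta)$ plus the right side of (\ref{eq:identity}), now with $\gamma=2T/r-\theta$. If $\ell+d$ is the minimizer, these non-negative terms add up to zero, so $d=0$.

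In the next section, we compare our results with those of \cite{BBU} in the one case where $r<1$.

\section{Optimal Codeword Design When the Empty Symbol Does Not Reset the Age}\label{sec:empty}
In this section, $a=1/\lambda$ and $r=q_k<1$. We write $c=\ell_e$ and $\rho=(1-r)/r$. Reference \cite{BBU} states its results in terms of the length $S$ of a non-empty codeword and the waiting time $W$ from a reset to the start of the next non-empty transmission.

To translate, note that $W$ is an idle period followed, with probability $1-r$, by a time $c$ and an independent copy of $W$. Its moments are finite because the number of repetitions is geometric. With $\hat a=\E[W]$, we get $\hat a=a+(1-r)(c+\hat a)$ and $\E[W^2]=2a\hat a+(1-r)(c^2+2c\hat a+\E[W^2])$. That is,
\begin{align}
\hat a=\frac ar+\rho c,\qquad \E[W^2]=2\hat a^2+\rho c^2.
\end{align}
Since $T=r(\E[S]+\hat a)$ and $\E[L^2]=r(\E[S^2]+\rho c^2)$, formula (\ref{eq:age}) becomes
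\begin{align}
\Delta=\frac{\E[S^2]+2\E[W]\E[S]+\E[W^2]}{2(\E[S]+\E[W])}+\E[S],
\end{align}
which is Theorem~3 of \cite{BBU}.

\subsection{When the Length of the Empty Symbol Is Optimized}
In \cite[Sec.~VI-A]{BBU}, the joint problem in $(\ell_1,\ldots,\ell_k,c)$ is described as non-convex, and $c$ is found by a numerical sweep. The problem is in fact convex: in (\ref{eq:age}), $T$ is affine in the lengths, and each $\ell_i^2/T$ is a convex quadratic-over-linear function \cite[Sec.~3.1.5]{Boyd}. Corollary~\ref{cor:lambert} with $r=q_k$ gives all $k+1$ optimal lengths by the same formula.

\subsection{When the Length of the Empty Symbol Is Fixed}
If $c$ is fixed, the longest codeword may not be ours to shorten, and the gradient in the remaining lengths can vanish. Proposition~\ref{prop:fixed} accounts for this possibility.

\begin{proposition}\label{prop:fixed}
Under Policy~3 with an empty symbol that does not reset the age, fix $c>0$ and let $\ell_0=\sqrt{(\hat a^2+\rho c^2)/3}-\hat a$. The age has a unique minimizer over real $\ell_1,\ldots,\ell_k$ with $\sum_{i\leq k}2^{-\ell_i}\leq1-2^{-c}$.
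\begin{enumerate}
\item If $k2^{-\ell_0}\leq1-2^{-c}$, the minimizer is $\ell_1=\cdots=\ell_k=\ell_0$.
\item Otherwise, it meets the constraint with equality. It is given by (\ref{eq:lambert}) with $p_i/r$ in place of $p_i$ and with $\gamma=\big(2\beta(\ln2)(1-2^{-c})+2\hat a-\theta\big)/3$, for some $\beta>0$ and with $\theta$ the minimum age for this $c$.
\end{enumerate}
\end{proposition}

\begin{Proof}
We use (\ref{eq:identity}) with $d_e=0$. At a feasible point, the gradient in $\ell_1,\ldots,\ell_k$ vanishes exactly when all these lengths equal $-\gamma$. If they have a common value $x>0$, then
\begin{align}
x+\gamma=2x+\hat a-\frac{x^2+\rho c^2}{2(x+\hat a)}=\frac{3(x+\hat a)^2-\hat a^2-\rho c^2}{2(x+\hat a)},
\end{align}
which is zero exactly when $x=\ell_0$. In case 1 this point is feasible, and (\ref{eq:identity}) shows that it is the unique minimizer.

In case 2 the gradient is non-zero on the feasible set. The last two paragraphs of the proof of Theorem~\ref{thm:opt}, with $1-2^{-c}$ in place of the Kraft bound $1$, give a unique minimizer, equality in the constraint, and (\ref{eq:opt}) for $i\leq k$. Putting $\mu=r\beta\ln2$ turns (\ref{eq:opt}) into (\ref{eq:lambert}) for the pmf $p_i/r$. Summing (\ref{eq:opt}) over $i\leq k$ gives $\E[S]+\gamma=\beta(\ln2)(1-2^{-c})$. Together with $\gamma=2(\E[S]+\hat a)-\theta$, this yields the stated $\gamma$.
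\end{Proof}

Case 2 is Lemma~2 and formula (42) of \cite{BBU}. That lemma is stated with no restriction on the fixed $c$, but its proof lets $c$ vary. The next section shows that case 1 does occur with a strict inequality.

\section{Numerical Example}\label{sec:num}
Take the pmf $(22/45,22/45,1/45)$ with $k=2$ and $\lambda=45/44$, and fix the length of the non-resetting empty symbol at $c=44$. At $\ell_1=\ell_2=2$ we have $T=176/45$ and $\E[L^2]=2112/45$. Thus $\Delta=4+6=10$ and $\gamma=4-6=-2$. The sum in (\ref{eq:identity}) vanishes whenever $d_e=0$, so these lengths are the unique optimum, although $2^{-\ell_1}+2^{-\ell_2}=1/2<1-2^{-44}$. Hence Lemma~2 of \cite{BBU}, read as a statement about every fixed $c$, needs the exception in Proposition~\ref{prop:fixed}. By Theorem~\ref{thm:opt}, the Kraft inequality is always tight once $c$ is optimized too.

\section{Conclusions}
We derived the average age and the age-optimal real codeword lengths for the three selective encoding policies of \cite{BBU} from one age formula and one quadratic identity. The same identity gave the optimal length of an empty symbol that does not reset the age, and the complete solution when that length is fixed. We did not address integer lengths or the choice of $k$ and $\alpha$, the latter of which \cite{BBU} studies numerically.

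\begin{thebibliography}{16}

\bibitem{Kaul}
S.~K. Kaul, R.~D. Yates, and M.~Gruteser.
\newblock Real-time status: How often should one update?
\newblock In {\em IEEE Infocom}, March 2012.

\bibitem{Survey}
R.~D. Yates, Y.~Sun, D.~R. Brown~III, S.~K. Kaul, E.~Modiano, and S.~Ulukus.
\newblock Age of information: An introduction and survey.
\newblock {\em IEEE Journal on Selected Areas in Communications}, 39(5):1183--1210, 2021.

\bibitem{Zhong16}
J.~Zhong and R.~D. Yates.
\newblock Timeliness in lossless block coding.
\newblock In {\em IEEE DCC}, March 2016.

\bibitem{Zhong18}
J.~Zhong, R.~D. Yates, and E.~Soljanin.
\newblock Timely lossless source coding for randomly arriving symbols.
\newblock In {\em IEEE ITW}, November 2018.

\bibitem{Mayekar}
P.~Mayekar, P.~Parag, and H.~Tyagi.
\newblock Optimal source codes for timely updates.
\newblock {\em IEEE Transactions on Information Theory}, 66(6):3714--3731, June 2020.

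\bibitem{BBU}
M.~Bastopcu, B.~Buyukates, and S.~Ulukus.
\newblock Selective encoding policies for maximizing information freshness.
\newblock April 2020. arXiv:2004.06091. Statement and equation numbers refer to this version.

\bibitem{CISS}
M.~Bastopcu, B.~Buyukates, and S.~Ulukus.
\newblock Optimal selective encoding for timely updates.
\newblock In {\em CISS}, March 2020. arXiv:2001.09975.

\bibitem{Dinkelbach}
W.~Dinkelbach.
\newblock On nonlinear fractional programming.
\newblock {\em Management Science}, 13(7):492--498, March 1967.

\bibitem{Partial}
M.~Bastopcu and S.~Ulukus.
\newblock Partial updates: Losing information for freshness.
\newblock January 2020. arXiv:2001.11014.

\bibitem{Agheli}
P.~Agheli, N.~Pappas, and M.~Kountouris.
\newblock Semantics-aware source coding in status update systems.
\newblock March 2022. arXiv:2203.08508.

\bibitem{Najm}
E.~Najm, R.~D. Yates, and E.~Soljanin.
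\newblock Status updates through {M/G/1/1} queues with {HARQ}.
\newblock In {\em IEEE ISIT}, June 2017. arXiv:1704.03937.

\bibitem{Moltafet}
M.~Moltafet, M.~Leinonen, and M.~Codreanu.
\newblock Moment generating function of age of information in multi-source {M/G/1/1} queueing systems.
\newblock January 2022. arXiv:2201.10991.

\bibitem{Cover}
T.~M. Cover and J.~A. Thomas.
\newblock {\em Elements of Information Theory}.
\newblock Wiley, second edition, 2006.

\bibitem{Durrett}
R.~Durrett.
\newblock {\em Probability: Theory and Examples}.
\newblock Cambridge University Press, fifth edition, 2019.

\bibitem{Lambert}
R.~M. Corless, G.~H. Gonnet, D.~E.~G. Hare, D.~J. Jeffrey, and D.~E. Knuth.
\newblock On the {Lambert} {$W$} function.
\newblock {\em Advances in Computational Mathematics}, 5(1):329--359, 1996.

\bibitem{Boyd}
S.~P. Boyd and L.~Vandenberghe.
\newblock {\em Convex Optimization}.
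\newblock Cambridge University Press, 2004.

\end{thebibliography}
\end{document}
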